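# A Direct Proof of Park's Approximation Theorem for RBF Neural Networks

Claude

*Autonomous unpublished manuscript*

RBF 신경망에 관한 Park의 근사 정리의 직접 증명

## ABSTRACT

This paper gives a short direct proof of Park's approximation theorem for RBF (radial-basis-function) networks. The theorem asserts density in the continuous functions on every compact set when the kernel is continuous and tempered, its Fourier transform is a function, and the dilates of the support of that transform have dense union. First, the relevant networks are described. Next, the theorem is proved by one inequality, which shows that a nearly extremal test function supplies the weights of a network close to a prescribed plane wave. Finally, a change of norm in that inequality removes the assumption that the transform is a function.

## 요 약

Park의 RBF 신경망 근사 정리를 원래의 가정 아래에서 직접 증명한다. 먼저 필요한 신경망을 정의한다. 이어서 하나의 부등식으로 평면파를 근사하여 정리를 얻는다. 끝으로 노름만 바꾸면 커널의 푸리에 변환이 함수라는 가정을 없앨 수 있음을 보인다.

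## I. Introduction

A basic question about RBF networks is which kernels allow them to approximate every continuous function on a compact set. Park and Sandberg [1] gave a sufficient condition for integrable kernels, and Park [2, Theorem 1] extended it to tempered kernels. The first aim of this paper is to prove Park's theorem, with its hypotheses unchanged, by simpler means. Section II describes the networks, and section III contains the proof.

We know of two earlier routes to a theorem of this generality. In [2], the argument is by duality, in the manner of Cybenko [3]: a measure annihilating all networks is produced, and its Fourier transform is shown to vanish. In [4] and [5], duality is applied to positive definite kernels, where positivity permits a particularly short argument. The second route goes through polynomials and is associated with Schwartz [6], Leshno, Lin, Pinkus and Schocken [7], and Pinkus [8]. One smooths the kernel, differentiates repeatedly with respect to the scale, and determines which polynomials result.

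Our proof approximates plane waves directly, and several of its ideas are old. In [9], plane waves are obtained from a periodic kernel by integrating its translates and dividing by a Fourier coefficient. In [10], convolution and discretization give a direct density proof for Schwartz kernels with nonzero integral. The replacement of a convolution by Riemann sums is also used in [7]. The principle that a function with a small spectrum behaves locally like a plane wave belongs to the spectral analysis begun by Beurling [11]; see also [12]. What we contribute is a short way of applying that principle to Park's kernels. We divide by a nearly extremal value of the Fourier transform, regarded as a functional on a small ball, and the size of the transform then cancels from the error bound.

A second aim is to show that this argument does not need the transform to be a function. This is done in section IV. The resulting statement can also be reached by the older routes, so the contribution is again the proof.

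We use the following notation. The Euclidean inner product and norm on $R^r$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\|\cdot\|_\infty$ is the uniform norm. $C(W)$ is the space of real continuous functions on $W$. For open $U\subset R^r$, $D(U)$ is the space of smooth complex functions with compact support in $U$. The Schwartz space $S$ has the norms

$$p_m(\phi)=\max_{|\alpha|\le m}\ \sup_{y}\ (1+\|y\|)^m|\partial^\alpha\phi(y)|.$$

A tempered distribution $T\in S'$ is a linear functional on $S$ with $|T(\phi)|\le Cp_m(\phi)$ for some $C$ and $m$. It is *regular* if it is given on $S$ by integration against a locally integrable function, with which it is then identified. An open set $U$ meets $\operatorname{supp}T$ exactly when $T$ is nonzero on $D(U)$. Plane waves and Fourier transforms are written

$$e_x(\omega)=e^{-2\pi i\langle x,\omega\rangle}=e_\omega(x),\qquad \hat\phi(x)=\int_{R^r}\phi(\omega)e_x(\omega)\,d\omega,\qquad \hat T(\phi)=T(\hat\phi).$$

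We take two standard results as known. First, $D(R^r)$ is dense in $S$, and the Fourier transform maps $S$ continuously into $S$ [13]. Second, by the Stone-Weierstrass theorem [14], a complex algebra of continuous functions on a compact set is uniformly dense in all such functions if it contains the constants, separates points, and is closed under conjugation.

## II. Finite and distributed RBF networks

Let $K:R^r\to R$ be a kernel function. Following [2], we write $S_1(K)$ for the space of network responses

$$q(x)=\sum_{j=1}^M w_jK\Big(\frac{x-z_j}{\sigma_j}\Big),$$

with any finite number $M$ of hidden nodes, weights $w_j\in R$, centroids $z_j\in R^r$ and smoothing factors $\sigma_j>0$. Radial symmetry of $K$ is not assumed.

It is convenient to allow complex weights during the proof. Since $K$ is real, the real part of such a network belongs to $S_1(K)$.

We also use networks with a continuum of centroids. Suppose that $K$ is a regular element of $S'$, and put $K_\sigma(y)=K(-y/\sigma)$. The *distributed network* with smoothing factor $\sigma>0$ and weight function $\phi\in S$ is

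$$q_{\sigma,\phi}(x)=\int_{R^r}\phi(z)K\Big(\frac{x-z}{\sigma}\Big)dz=K_\sigma\big(\phi(\cdot+x)\big).\tag{1}$$

## III. Approximation theorem

Theorem 4 of [1] gives density when $K$ is continuous and integrable and $\hat K$ does not vanish identically on any ray from the origin. Park's extension is as follows.

**Theorem 1** (Park [2]): Let $K:R^r\to R$ be continuous, and let both $K$ and $\hat K$ be regular elements of $S'$. Assume that

$$\text{every nonempty open }U\subset R^r\text{ meets }\operatorname{supp}\widehat{K_\sigma}\text{ for some }\sigma>0.\tag{2}$$

Then, for every compact $W\subset R^r$, the space $S_1(K)$ is uniformly dense in $C(W)$.

**Proof:** Choose $\rho$ with $\|x\|\le\rho$ on $W$. Let $V$ be the uniform closure on $W$ of the finite networks with complex weights. It is enough to show that $V$ contains every plane wave $e_\xi$. Indeed, the span of the plane waves is dense by the Stone-Weierstrass theorem, and we may then take real parts.

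*Distributed networks belong to $V$.* If $\phi\in D(R^r)$, the integrand in (1) is uniformly continuous on $W\times Q$, where $Q$ is a closed cube containing $\operatorname{supp}\phi$. The Riemann sums therefore converge uniformly on $W$, and $q_{\sigma,\phi}\in V$. This extends by density to every $\phi\in S$, because $K_\sigma$ is tempered and hence, for some $C$ and $m$,

$$\sup_{x\in W}|q_{\sigma,\phi}(x)|\le C\sup_{x\in W}p_m\big(\phi(\cdot+x)\big)\le C(1+\rho)^m p_m(\phi).$$

*Distributed networks approximate $e_\xi$.* Let $U$ be the open ball with center $\xi$ and radius $\delta>0$. Take $\sigma$ from (2), and write $T=\widehat{K_\sigma}$. For $h\in D(U)$ we have $\hat h(\cdot+x)=\widehat{he_x}$, so (1) and the definition of $\widehat{K_\sigma}$ give

$$q_{\sigma,\hat h}(x)=T(he_x).$$

Consider the norm of $T$ on $D(U)$,

$$A=\sup\{|T(h)|:h\in D(U),\ \|h\|_\infty\le1\}.$$

It is positive because $U$ meets $\operatorname{supp}T$. It is finite because $T$ is the locally integrable function $\sigma^r\hat K(-\sigma\,\cdot)$. Choose $h\in D(U)$ with $\|h\|_\infty\le1$ and $|T(h)|\ge A/2$. Since $|e_x-e_x(\xi)|\le2\pi\rho\delta$ on $U$ for each $x\in W$, we obtain

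$$\left|\frac{q_{\sigma,\hat h}(x)}{T(h)}-e_\xi(x)\right|=\frac{\big|T\big(h\,(e_x-e_x(\xi))\big)\big|}{|T(h)|}\le\frac{A\cdot2\pi\rho\delta}{A/2}=4\pi\rho\delta.\tag{3}$$

As $\delta$ is arbitrary and $V$ is closed, $e_\xi\in V$. □

The proof can be compared with the two earlier routes as follows.

The duality proof in [2] uses the Hahn-Banach theorem, the Riesz representation theorem, the convolution theorem for a tempered distribution and a compactly supported measure, a division by the transform of that measure, and the uniqueness theorem for transforms of measures. The last of these is the dual form of the density of trigonometric polynomials, which we also use. The other four are replaced here by Riemann sums and inequality (3). The Fourier transform of $K$ enters only through its definition.

The polynomial route shares with ours the Riemann sums and a final appeal to Weierstrass. Between these steps it must show that scale derivatives of every order stay in the closure. It must then show that a missing homogeneous polynomial forces an equation $P(\partial)K=0$ with $P$ nonzero and homogeneous, and exclude that equation by (2). Here the corresponding work is the choice of $h$ and inequality (3), and the kernel is never differentiated.

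## IV. Kernels whose transforms are not functions

Regularity of $\hat K$ was used only to make $A$ finite. Any tempered distribution is bounded on $D(U)$, for a ball $U$, once the norm includes enough derivatives. We therefore need only a norm of this kind in which $e_x-e_x(\xi)$ remains small. The next theorem covers, for example, $K(x)=\cos x$ on $R$, whose transform consists of two point masses.

**Theorem 2:** Let $K:R^r\to R$ be a continuous regular element of $S'$ satisfying (2). Then, for every compact $W\subset R^r$, the space $S_1(K)$ is uniformly dense in $C(W)$.

**Proof:** Follow the proof of Theorem 1 up to the definition of $A$. Choose $m$ and $C$ with $|T(\phi)|\le Cp_m(\phi)$ on $S$. For smooth $g$ on $R^r$, put

$$\|g\|_*=\sum_{|\alpha|\le m}\frac{\delta^{|\alpha|}}{\alpha!}\sup_U|\partial^\alpha g|.$$

Leibniz's rule gives $\|gh\|_*\le\|g\|_*\|h\|_*$. For $x\in W$ we have $|\partial^\alpha e_x|\le(2\pi\rho)^{|\alpha|}$, and so

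$$\|e_x-e_x(\xi)\|_*\le2\pi\rho\delta+\sum_{\alpha\ne0}\frac{(2\pi\rho\delta)^{|\alpha|}}{\alpha!}=2\pi\rho\delta+e^{2\pi r\rho\delta}-1\triangleq\eta(\delta).$$

Define $A$ with $\|\cdot\|_*$ in place of $\|\cdot\|_\infty$. It is positive as before. It is finite because $U$ is bounded, so that $p_m$ is at most a constant multiple of $\|\cdot\|_*$ on $D(U)$. Choose $h\in D(U)$ with $\|h\|_*\le1$ and $|T(h)|\ge A/2$. The calculation in (3) now gives

$$\left|\frac{q_{\sigma,\hat h}(x)}{T(h)}-e_\xi(x)\right|\le\frac{A\,\|h\|_*\,\|e_x-e_x(\xi)\|_*}{A/2}\le2\eta(\delta),\qquad x\in W.$$

The bound does not depend on $m$ or $\sigma$, and it tends to $0$ with $\delta$. Thus $V$ contains every plane wave, which suffices. □

## V. Concluding remarks

We have derived Park's theorem from Riemann sums, one inequality and the Stone-Weierstrass theorem. The same argument with a different norm shows that regularity of $\hat K$ can be omitted when the other hypotheses are kept.

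The proof also describes the approximating networks. Under the hypotheses of Theorem 1, the weight function $\hat h/T(h)$ and a single smoothing factor reproduce a given plane wave to within $4\pi\rho\delta$ on the ball $\|x\|\le\rho$. This bound does not depend on the kernel. The number of hidden nodes needed to discretize the distributed network does depend on it, and we have not estimated that number.
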